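# The Expected Shapley Value over Monotone and Superadditive Extensions of Large Incomplete Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černý showed that, on intersection-closed set systems, the uniform-dividend value is the expected Shapley value over the positive extensions of an incomplete game. We study this expectation for two much larger classes, the monotone games and the non-negative superadditive games, as the number $n$ of players grows. The answer is a new rule, the *minority–majority value* (MM-value). It is the Shapley value of the game that gives every majority its greatest possible worth and every other coalition its least possible worth.

For every extendable game on any set system containing $\emptyset$ and $N$, the MM-value predicts the Shapley value of a uniformly random extension with expected error $O(\sqrt{k/n})\,v(N)$, simultaneously for all groups of $k$ players. If $2^{o(\sqrt n)}$ coalitions are known, and few of them are very small or very large, then the expected $\ell_1$-error of the whole payoff vector is $o(v(N))$. For superadditive games on intersection-closed systems, the bound $2^{o(\sqrt n)}$ alone suffices. Neither this bound nor the rate $n^{-1/2}$ for single players can be improved for the MM-value.

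## 1. Introduction

The Shapley value $\phi$ pays each of $n$ players the average of her marginal contributions over all orders of arrival. It uses the worth of every coalition. In an *incomplete cooperative game* [1, 2], worths are given only on a set system $\mathcal K$, and the true game is only known to belong to some class. The games of the class that agree with the data are called *extensions*. If all extensions are equally likely, the natural prediction of the payoffs is their mean Shapley value.

Černý [3] computed this mean for positive games, those with non-negative dividends, when $\mathcal K$ is intersection-closed. The extensions then form a product of simplices, and the mean is his uniform-dividend value (UD-value). He compared it with the R-value [4] and the IC-value [5]. Positivity is a strong assumption, however. Often one only knows that the game is monotone or superadditive, and the answer can then be very different.

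Consider a firm with an owner, player $1$, and $n-1$ workers. Suppose that we know only

- $v(\{1\})=v(N\setminus\{1\})=0$,
- $v(N)=1$.

This system is intersection-closed. The owner receives $1/n$ under the R-value, about $2/n$ under the UD-value, and $1-1/n$ under the IC-value. The monotone and the non-negative superadditive extensions $w$ coincide here. Replacing $w(S\cup\{1\})$ by $1-w(N\setminus S)$, for all sets $S$ of workers, is a symmetry of the set of extensions. It sends $\phi_1$ to $1-\phi_1$, so the owner's expected Shapley value is exactly $1/2$.

This number has an explanation that needs no symmetry. We show that a typical extension is nearly as small as possible on most minorities and nearly as large as possible on most majorities. The owner is therefore pivotal, roughly, when she arrives in the second half of the order. Section 2 turns this observation into the definition of the *MM-value*.

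Section 3 contains the main results. Theorem 3 bounds the error of the MM-value for groups of players, for every extendable game with $\emptyset,N\in\mathcal K$. Theorem 4 shows that the whole payoff vector is asymptotically correct when $\log|\mathcal K|=o(\sqrt n)$ and $\mathcal K$ is thin at its extreme sizes. Both theorems concern a single random extension, so they give concentration as well as the mean. Section 4 shows that the rate for single players is sharp and that the hypotheses of Theorem 4 are needed. Section 5 compares the MM-value with other values.

The lower and upper games that we use are due to Masuya and Inuiguchi [2], whose solution concepts mainly concern games in which only the singletons and $N$ are known. Bok and Černý [6] average over extreme 1-convex extensions for two particular set systems. Černý and Grabisch [7] find the range of the Shapley value over monotone extensions of player-centered games. Úradník et al. [8] find each player's best superadditive extension. We know of no earlier exact or asymptotic formula for the mean over monotone or superadditive extensions on general set systems.

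Monotone games with $v(N)=1$ form an order polytope [9], whose volume was estimated by Brightwell and Tetali [10]. Our proofs use the *window* of a coordinate, which Aires and Kahn [11] study for order polytopes. Lemma 5 below is a nonlinear version of the inequality of Edelman, Hibi and Stanley [12] that underlies their window bound. It also applies to the superadditive polytope, which is not an order polytope.

## 2. MM-value

A *game* on $N=\{1,\dots,n\}$ is a function $w\colon 2^N\to\mathbb R$ with $w(\emptyset)=0$. We write $s,t$ for the sizes of $S,T$, we write $i$ for $\{i\}$, and we put $x^{\pm}=\max\{\pm x,0\}$.

Let $\mathbb M^n$ be the class of monotone games. Let $\mathbb S^n\subseteq\mathbb M^n$ be the class of non-negative games with $w(S)+w(T)\le w(S\cup T)$ for disjoint $S,T$. When all singletons are known, non-negativity is just a normalization, obtained by subtracting an additive game. Throughout, $C$ is one of $\mathbb M^n$ and $\mathbb S^n$.

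**Definition 1.** An *incomplete game* $(N,\mathcal K,v)$ consists of a set system $\mathcal K\subseteq 2^N$ with $\emptyset,N\in\mathcal K$ and a function $v\colon\mathcal K\to\mathbb R$ with $v(\emptyset)=0$. Its *$C$-extensions* are the games in $C$ that agree with $v$ on $\mathcal K$. They form a polytope $C(v)$. The game is *$C$-extendable* if $C(v)\ne\emptyset$.

All incomplete games below are $C$-extendable. For $C=\mathbb M^n$, the *lower game* $\ell$ and the *upper game* $u$ are
$$\ell(S)=\max_{T\in\mathcal K,\ T\subseteq S}v(T),\qquad u(S)=\min_{T\in\mathcal K,\ T\supseteq S}v(T).$$
For $C=\mathbb S^n$, following [2], $\ell(S)$ is the largest total worth of a family of disjoint known subsets of $S$, and
$$u(S)=\min_{T\in\mathcal K,\ T\supseteq S}\big(v(T)-\ell(T\setminus S)\big).$$
In both cases we put $\gamma=u-\ell$.

**Definition 2.** The *MM-game* and the *MM-value* of $(N,\mathcal K,v)$, relative to $C$, are
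$$v_{MM}(S)=\begin{cases}\ell(S)&s\le n/2,\\ u(S)&s>n/2,\end{cases}\qquad MM(v)=\phi(v_{MM}).$$

**Lemma 1.** *We have $\ell\in C(v)$, and $\ell\le w\le u$ for every $w\in C(v)$. The game $u$ is monotone and agrees with $v$ on $\mathcal K$. If $C=\mathbb S^n$, then for disjoint $S,T$,*
$$u(S)+\ell(T)\le u(S\cup T).\tag{1}$$

*Proof.* The bounds on $w$, the inclusion $\ell\in C$ and the monotonicity of $u$ follow from the definitions. On $\mathcal K$ the definitions also give $u\le v\le\ell$, so equality holds there. For (1), let $R\in\mathcal K$ attain $u(S\cup T)$, and use $\ell(R\setminus S)\ge\ell(R\setminus(S\cup T))+\ell(T)$. ∎

We need three ways of constructing extensions. For unanimity games $\tau$ and $C=\mathbb S^n$, the first appears in [2].

**Proposition 2.** *Let $w,x\in C(v)$. The following games $y$ belong to $C(v)$.*

1. *(Mixing.) $y=\ell+\tau\gamma$, where $\tau\in C$ and $\tau(N)\le1$.*
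2. *(Splicing.) $y=\ell$ on $\mathcal D$, $y=u$ on $\mathcal U$, and $y=w$ elsewhere. Here $\mathcal D$ is closed under subsets, $\mathcal U$ is closed under supersets, $\mathcal D\cap\mathcal U=\emptyset$, and $N\setminus S\in\mathcal D$ for every $S\in\mathcal U$.*
3. *(Clamping $w$ towards $x$.) For $\eta\ge0$,*
$$y(S)=\operatorname{median}\{x(S)-\eta(n-s),\ w(S),\ x(S)+\eta s\}.$$

*Proof.* In each case $y$ is monotone and lies between $\ell$ and $u$, so it extends $v$. It remains to check superadditivity when $C=\mathbb S^n$. Let $S,T$ be disjoint.

(1) The sum $y(S)+y(T)$ equals
$$\tau(S)\big(u(S)+\ell(T)\big)+\tau(T)\big(\ell(S)+u(T)\big)+\big(1-\tau(S)-\tau(T)\big)\big(\ell(S)+\ell(T)\big).$$
By Lemma 1, this is at most $\ell(S\cup T)+(\tau(S)+\tau(T))\gamma(S\cup T)\le y(S\cup T)$.

(2) If $S\in\mathcal U$, then $T\in\mathcal D$ and inequality (1) applies. The case $T\in\mathcal U$ is symmetric. If $S\cup T\in\mathcal D$, use the superadditivity of $\ell$. In the remaining case, $y(S)+y(T)\le w(S)+w(T)\le w(S\cup T)\le y(S\cup T)$.

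(3) We always have $y(S)+y(T)\le x(S\cup T)+\eta(s+t)$. If $y\le w$ at both $S$ and $T$, the sum is also at most $w(S\cup T)$, and hence at most $y(S\cup T)$. Otherwise, say $y(S)=x(S)-\eta(n-s)$. Then the sum is at most $x(S\cup T)-\eta(n-s-t)\le y(S\cup T)$. ∎

Taking $\tau$ to be the majority game shows that $v_{MM}$ is itself a $C$-extension.

Call $S$ *free* if $\gamma(S)>0$, and let $\mathcal F$ be the family of free coalitions. All extensions agree outside $\mathcal F$. Mixing with small perturbations of $\tau(S)=(s/n)^2$ shows that $C(v)$ has full dimension in $\mathbb R^{\mathcal F}$. From now on, $w$ is uniformly distributed on this polytope, and $\mathbb E$ denotes the expectation over $w$.

## 3. Characterization of the MM-value

For $x\in\mathbb R^n$ and $A\subseteq N$, write $x_A=\sum_{i\in A}x_i$. The first theorem places no further condition on the set system.

**Theorem 3.** *There is an absolute constant $c$ such that, for $C\in\{\mathbb M^n,\mathbb S^n\}$, every $C$-extendable incomplete game and every $1\le k\le n$,*
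$$\mathbb E\max_{|A|=k}\big|\phi_A(w)-MM_A(v)\big|\le c\,\sqrt{k/n}\;v(N).$$

Many small individual errors can still add up to a large one. To exclude this, we need hypotheses on $\mathcal K$.

**Definition 3.** A sequence of set systems, with $n\to\infty$, is *thin at the bottom* if, for each fixed $k\ge2$, it has $o(n^k)$ coalitions of size $k$. It is *thin at the top* if, for each fixed $k\ge2$, it has $o(n^k)$ coalitions of size $n-k$.

Singletons and their complements are not restricted.

**Theorem 4.** *Consider a sequence of $C$-extendable incomplete games with $v(N)>0$, $n\to\infty$ and $\log|\mathcal K|=o(\sqrt n)$. Suppose that one of the following holds:*

1. *$C=\mathbb S^n$, and $\mathcal K$ is intersection-closed or thin at the top;*
2. *$C=\mathbb M^n$, and $\mathcal K$ is thin at the top and at the bottom.*

*Then $\mathbb E\|\phi(w)-MM(v)\|_1=o(v(N))$. In particular,*
$$\big\|\mathbb E[\phi(w)]-MM(v)\big\|_1=o(v(N)).$$

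Before proving the theorems, we describe a random extension. Away from size $n/2$ it follows $v_{MM}$. Near size $n/2$ it climbs from $\ell$ to $u$. We will show that, if $\ell$ and $u$ vary little there, the players share this climb almost equally.

We normalize $v(N)=1$, since the case $v(N)=0$ is trivial. Put $g=w-v_{MM}$, so that $|g|\le1$. Let $j_1,\dots,j_n$ be a uniformly random order of the players, independent of $w$, and let $S_m=\{j_1,\dots,j_m\}$. The average over orders is denoted by $\langle\cdot\rangle$. In Sections 3.1–3.3, all implied constants are absolute.

### 3.1. Windows

For a free coalition $S$, let $[w_\downarrow(S),w_\uparrow(S)]$ be the interval of values to which $w(S)$ alone can be changed without leaving $C(v)$. We call it the *window* of $S$ and denote its length by $\rho(S)$. Almost surely $\rho(S)>0$. Given all other values, $w(S)$ is uniform on its window.

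If $S$ is not free, put $w_\downarrow(S)=w_\uparrow(S)=w(S)$ and $\rho(S)=0$. By monotonicity, for $i\in S$ and $j\notin S$,
$$w(S\setminus i)\le w_\downarrow(S)\le w_\uparrow(S)\le w(S\cup j).\tag{2}$$

**Lemma 5.** *For $S\in\mathcal F$, let $y_S,z_S\colon\mathbb R\to\mathbb R$ be continuous and piecewise linear, and put $\Delta_S=z_S-y_S$. Suppose that every $w\in C(v)$ remains in $C(v)$ when each free value $w(S)$ is replaced by $y_S(w(S))$ or by $z_S(w(S))$, however these choices are made. Then*
$$\sum_{S\in\mathcal F}\mathbb E\,\frac{\Delta_S(w_\uparrow(S))^++\Delta_S(w_\downarrow(S))^-}{\rho(S)}\le\sum_{S\in\mathcal F}\mathbb E\big[1-y_S'(w(S))\big].$$

*Proof.* Consider the vector field $X(w)_S=w(S)-y_S(w(S))$ on $C(v)$. Let $w$ lie in a facet with outer unit normal $\nu$. Choose $z_S$ exactly when $\Delta_S(w(S))\nu_S>0$. The resulting game $w'$ lies in $C(v)$, so $(w-w')\cdot\nu\ge0$. This means that
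$$X(w)\cdot\nu\ge\sum_{S\in\mathcal F}\big(\Delta_S(w(S))^+\nu_S^++\Delta_S(w(S))^-\nu_S^-\big).$$

Integrate over the boundary and divide by the volume of $C(v)$. By the divergence theorem, the left side becomes $\sum_S\mathbb E[1-y_S'(w(S))]$.

On the part of the boundary where $\nu_S>0$, we have $w(S)=w_\uparrow(S)$. Deleting coordinate $S$ maps this part bijectively, up to null sets, onto the projection of $C(v)$, with Jacobian $\nu_S$. The fibres of the projection have length $\rho(S)$. Hence the term with $\nu_S^+$ becomes $\mathbb E[\Delta_S(w_\uparrow(S))^+/\rho(S)]$. The term with $\nu_S^-$ is treated in the same way. ∎

### 3.2. Coalitions away from the middle

**Proposition 6.** *For every $C$-extendable game with $v(N)=1$, the random variable*
$$Y=\sum_{m=1}^{n-1}\Big|1-\frac{2m}n\Big|\,\big\langle|g(S_m)|\big\rangle$$
*satisfies $\mathbb EY\le32$.*

*Proof.* Put $\varepsilon_m=\mathbb E\langle|g(S_m)|\rangle$ and $\bar\varepsilon_m=\varepsilon_m+\varepsilon_{n-m}$. Fix $1\le m<n/2$ and $\eta\ge0$.

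Let $y_S(\xi)=\min\{\xi,\ell(S)+\eta s\}$ for $s\le m$, and $y_S(\xi)=\xi$ otherwise. Let $z_S(\xi)=\xi$ for $s=m$, and $z_S=y_S$ otherwise. Every game considered in Lemma 5 is then a clamping of $w$ towards a splicing of $w$ with $\mathcal U=\emptyset$. So the lemma applies. Integrating its conclusion over $\eta\in(0,\infty)$ gives
$$\sum_{S\in\mathcal F,\ s=m}\mathbb E\,\frac{(w_\uparrow(S)-\ell(S))^2}{2m\,\rho(S)}\le\sum_{s=1}^m\binom ns\frac{\varepsilon_s}s.\tag{3}$$

Next keep $y_S$ for $s<n-m$, but take $y_S(\xi)=\max\{\xi,u(S)-\eta(n-s)\}$ for $s\ge n-m$. Let $z_S(\xi)=\xi$ for $s=n-m$, and $z_S=y_S$ otherwise. Proposition 2 applies again, with $\mathcal D=\{S:s\le m\}$, and we obtain
$$\sum_{S\in\mathcal F,\ s=n-m}\mathbb E\,\frac{(u(S)-w_\downarrow(S))^2}{2m\,\rho(S)}\le\sum_{s=1}^m\binom ns\frac{\bar\varepsilon_s}s.\tag{4}$$

For $1\le j<n/2$, put $\mu_j=(n-2j)/(n+1-j)$. These numbers lie in $(0,1)$, decrease with $j$, and satisfy $\mu_j\ge1-2j/n$. For $1\le s\le m$,
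$$\frac ms\cdot\frac{\binom ns}{\binom nm}\le2\,\frac{\binom{n+1}{s+1}}{\binom{n+1}{m+1}}=2\prod_{j=s+1}^m(1-\mu_j).$$
Define
$$H_m=\sum_{s=1}^m\bar\varepsilon_s\prod_{j=s+1}^m(1-\mu_j),\qquad R_m=\mathbb E\langle\rho(S_m)\rangle .$$
By (3), (4) and the Cauchy–Schwarz inequality, $\varepsilon_m^2\le4H_mR_m$ and $\varepsilon_{n-m}^2\le4H_mR_{n-m}$. Thus $\bar\varepsilon_m^2\le8H_m(R_m+R_{n-m})$.

By (2), we have $\sum_{m=1}^{n-1}R_m\le2$. Put $V=\sum_{m<n/2}\mu_m\bar\varepsilon_m$, so that $\mathbb EY\le V$. A second application of Cauchy–Schwarz gives
$$V^2\le16\sum_{m<n/2}\mu_m^2H_m\le16\sum_{s<n/2}\mu_s\bar\varepsilon_s\sum_{s\le m<n/2}\mu_m\prod_{j=s+1}^m(1-\mu_j).$$
In the inner sum, the term $m=s$ is at most $1$. The other terms are bounded by $\mu_m\prod_{j=s+1}^{m-1}(1-\mu_j)$, and these bounds telescope to at most $1$. Hence $V^2\le32V$. ∎

We now pass from games to payoffs. Fix a nonempty $A\subseteq N$ and put $\alpha=|A|/n$. Let $\chi(j)=\mathbf 1_A(j)-\alpha$ and $\chi(S)=\sum_{j\in S}\chi(j)$. Given $S_m$, the variables $\chi(j_m)$ and $\chi(j_{m+1})$ have means $\chi(S_m)/m$ and $-\chi(S_m)/(n-m)$. Since $g(\emptyset)=g(N)=0$, summation by parts gives
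$$\phi_A(g)=\sum_{m=1}^{n-1}\Psi_m(A),\qquad\Psi_m(A)=\big\langle g(S_m)\big(\chi(j_m)-\chi(j_{m+1})\big)\big\rangle=\langle g(S_m)Z_m\rangle,\tag{5}$$
where
$$Z_m=\frac{|A\cap S_m|}m-\frac{|A\setminus S_m|}{n-m}=\frac{n\,\chi(S_m)}{m(n-m)}\in[-1,1].$$

Let $d=\min\{m,n-m\}$. Up to sign, $\chi(S_m)$ is a centered sum of $d$ samples drawn without replacement. By Hoeffding [13, Theorem 4], the mean of a convex function of such a sum is at most its mean under sampling with replacement. Since $|Z_m|\le2|\chi(S_m)|/d$, the binomial moments give
$$\langle|Z_m|\rangle\le\min\big\{4\alpha,\ 2\sqrt{\alpha/d}\big\},\qquad\langle Z_m^4\rangle=O\big(\alpha^2d^{-2}+\alpha d^{-3}\big).\tag{6}$$

**Lemma 7.** *Let $r,M\ge1$ and $\lambda>0$. Let $I$ be the set of sizes $m$ with $\min\{m,n-m\}\ge r$ and $|m-n/2|>M\sqrt n$. For every $w\in C(v)$ and every nonempty $A$,*
$$\sum_{m\in I}|\Psi_m(A)|\le\lambda Y+O\Big(\lambda^{-3}\Big(\frac{\alpha^2}r+\frac\alpha{r^2}+\frac{\alpha^2}{M^2}\Big)\Big).$$

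*Proof.* Put $\lambda_m=\lambda|1-2m/n|$. Since $|g|\le1$, we have $|gZ_m|\le\lambda_m|g|+Z_m^4/\lambda_m^3$. The first terms contribute at most $\lambda Y$.

For the second terms we use (6). Sizes with $d\le n/4$ have $\lambda_m\ge\lambda/2$ and contribute $O(\lambda^{-3}(\alpha^2/r+\alpha/r^2))$. For the other sizes, $\langle Z_m^4\rangle=O(\alpha^2/n^2)$, because $\alpha\ge1/n$. They contribute
$$O\Big(\lambda^{-3}\alpha^2n\sum_{m\in I}|m-n/2|^{-3}\Big)=O\big(\lambda^{-3}\alpha^2M^{-2}\big).\qquad∎$$

*Proof of Theorem 3.* We may assume $n\ge16$. Take $\alpha=k/n$, $\lambda=\sqrt\alpha$, $r=\lceil\alpha^{-1/2}\rceil$ and $M=1$. By Lemma 7, the sizes in $I$ contribute at most $\sqrt\alpha\,(Y+O(1))$ to (5). By (6), the sizes with $d<r$ contribute $O(r\alpha)=O(\sqrt\alpha)$. Each of the $O(\sqrt n)$ remaining sizes contributes $O(\sqrt{\alpha/n})$.

These bounds hold for all $A$ of size $k$ at once, and $\mathbb EY\le32$ by Proposition 6. ∎

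### 3.3. Coalitions near the middle

Let $1\le M\le\sqrt n/16$. The sizes $m$ with $|m-n/2|\le M\sqrt n$ form the *band* $\{a,\dots,b\}$, where $b=n-a$ and $a>n/3$. The variation of $\ell$ and $u$ across the band is measured by
$$D=\ell(S_b)-\ell(S_a)+u(S_b)-u(S_a).$$

**Proposition 8.** *Put $\zeta=\langle D\rangle+M/\sqrt n+M^{-2}$. If $\zeta\le1/16$, then*
$$\mathbb E\max_A\Big|\sum_{m=a}^b\Psi_m(A)\Big|=O(\sqrt\zeta).$$

*Proof.* Put
$$\kappa=\sqrt\zeta,\qquad\pi_m=2^{-n}\binom nm,\qquad\omega_m=(1-3\kappa)\pi_m,\qquad\theta_m=\sum_{j=a}^m\omega_j,$$
with $\theta_{a-1}=0$. Note that $\pi_m\le n^{-1/2}\le\kappa\le1/4$. For $S$ with size in the band, let
$$\delta(S)=\omega_s\gamma(S),\qquad p(S)=\min\{\rho(S),2\delta(S)\}\le2\pi_s .$$
If $S$ is free, put $\beta(S)=p(S)/\delta(S)\in[0,2]$, and split $p(S)$ into
$$p_\uparrow(S)=p(S)\frac{w_\uparrow(S)-w(S)}{\rho(S)},\qquad p_\downarrow(S)=p(S)\frac{w(S)-w_\downarrow(S)}{\rho(S)}.$$
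Otherwise put $\beta(S)=1$ and $p_\uparrow(S)=p_\downarrow(S)=0$. For $a\le m<b$, define $e_m$ by
$$w(S_{m+1})-w(S_m)=p_\uparrow(S_m)+p_\downarrow(S_{m+1})+e_m.\tag{7}$$
Each of the first two terms depends on one coalition only, and so is shared almost equally among the players. The main task is to show that the remainders $e_m$ are small.

*Step 1: negative remainders.* Write $S=S_m$ and $T=S_{m+1}$. By (2), $w(T)-p_\downarrow(T)\ge w_\downarrow(T)\ge w(S)$. Thus $e_m\ge0$ if $S$ is not free. If $S$ is free, then $p(S)\le\rho(S)$ gives
$$e_m\ge w_\downarrow(T)-w(S)-p_\uparrow(S)\ge-p(S)\,\frac{(w_\uparrow(S)-w_\downarrow(T))^+}{\rho(S)}.$$

Let $W$ be the largest value of $w$ on the $m$-subsets of $T$ other than $S$. Given all values except $w(S)$, the probability that $w(S)>W$ is
$$\frac{\big(w_\uparrow(S)-\max\{W,w_\downarrow(S)\}\big)^+}{\rho(S)}\ge\frac{(w_\uparrow(S)-w_\downarrow(T))^+}{\rho(S)}.$$
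For fixed $T$, these $m+1$ events are disjoint. Therefore $\mathbb E\langle e_m^-\rangle\le2\pi_m/(m+1)$, and
$$\mathbb E\Big\langle\sum_m e_m^-\Big\rangle=O(1/n).\tag{8}$$

*Step 2: two boxes of extensions.* Let $\sigma\in\{0,\kappa\}$. Consider any game $\tau$ that equals $0$ below the band, equals $1$ above it, and satisfies $\tau(S)\in[\sigma+\theta_{s-1},\sigma+\theta_s]$ within it. This game is monotone.

It is also superadditive. If one of two disjoint coalitions $S,T$ lies below the band, monotonicity suffices. Otherwise both lie in the band and their union lies above it. In that case
$$\tau(S)+\tau(T)\le2\kappa+\theta_s+\theta_{n-s}\le2\kappa+(1-3\kappa)(1+\pi_s)\le1 .$$

Let $x_\sigma(S)=\ell(S)+(\sigma+\theta_{s-1})\gamma(S)$ in the band. Outside the band, let $x_\sigma=v_{MM}$ and $\delta=0$. By mixing, every game between $x_\sigma$ and $x_\sigma+\delta$ belongs to $C(v)$.

*Step 3: windows are long on average.* Apply Lemma 5, with $y_S$ the clamping towards $x_\sigma(S)$ and $z_S$ the clamping towards $x_\sigma(S)+\delta(S)$, both with parameter $\eta$. Step 2 and Proposition 2 verify its hypothesis.

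Write $|\xi|_s=\xi^+/s+\xi^-/(n-s)$. The clamping of a number $\xi$ towards $x$ has partial derivatives $(0,1)$ in $(\xi,x)$ when $\eta<|\xi-x|_s$, and $(1,0)$ when $\eta>|\xi-x|_s$. Integration over $\eta$ therefore gives
$$\sum_{S\in\mathcal F}\mathbb E\Big[\frac1{\rho(S)}\int_{x_\sigma(S)}^{x_\sigma(S)+\delta(S)}|w_\uparrow(S)-x|_s\,dx\Big]\le\sum_{S\in\mathcal F}\mathbb E\,|w(S)-x_\sigma(S)|_s .$$

Multiply both sides by $(n/2)2^{-n}$. On the right, the sizes outside the band contribute $O(M^{-2}+1/n)$. This follows from Chebyshev's inequality for $|s-n/2|\le n/4$ and from the exponential binomial tail bound for the other sizes. Inside the band, $(n/2)|\xi|_s=|\xi|+O(M/\sqrt n)$ whenever $|\xi|\le1$.

We claim that, in the band, $n/2$ times the expression in square brackets is at least
$$(2-\beta(S))\,|w(S)-x_\sigma(S)|-O(M/\sqrt n).$$
If $\rho(S)>2\delta(S)$, then $\beta(S)=2$ and the claim is trivial. Otherwise $|w_\uparrow(S)-x|\ge|w(S)-x_\sigma(S)|-3\delta(S)$ throughout the integral, and $\delta(S)/\rho(S)=1/\beta(S)\ge2-\beta(S)$. This proves the claim, and so
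$$\sum_{m=a}^b\pi_m\,\mathbb E\big\langle(1-\beta(S_m))\,|w(S_m)-x_\sigma(S_m)|\big\rangle\le O(\zeta).\tag{9}$$

For a given order, define
$$G=u(S_b)-\ell(S_a),\qquad q_m=\frac{w(S_m)-\ell(S_a)}G-\theta_m,\qquad f(q)=|q|+|q-\kappa|,$$
with $q_m=0$ if $G=0$. The monotonicity of $\ell$ and $u$ gives $0\le G-\gamma(S_m)\le D$, as well as
$$|w(S_m)-x_\sigma(S_m)|=G|q_m-\sigma|+O(D+n^{-1/2}),\qquad\omega_m\beta(S_m)G=p(S_m)+O(\pi_mD).$$
Add the inequalities (9) for $\sigma=0$ and $\sigma=\kappa$, and multiply by $1-3\kappa$. We obtain
$$\mathbb E\Big\langle\sum_{m=a}^bf(q_m)\big(\omega_mG-p(S_m)\big)\Big\rangle\le O(\zeta).\tag{10}$$

*Step 4: positive remainders.* On $[-1,1]$, the function $f$ is $2$-Lipschitz and satisfies $\kappa\le f\le3$. The lower bound is the reason for using two boxes.

Suppose $G>0$. The interval $[q_m,q_{m+1}+\omega_{m+1}]$ lies in $[-1,1]$ and has length $(w(S_{m+1})-w(S_m))/G$. By (2), it contains an initial piece of length $p_\uparrow(S_m)/G\le2\pi_m$ and a final piece of length $p_\downarrow(S_{m+1})/G\le2\pi_{m+1}$. By (7), these pieces leave a gap of length $e_m^+/G$ or overlap in length $e_m^-/G$. Consequently,
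$$G\int_{q_m}^{q_{m+1}}f\ \ge\ f(q_m)p_\uparrow(S_m)+f(q_{m+1})\big(p_\downarrow(S_{m+1})-\omega_{m+1}G\big)+\kappa e_m^+-3e_m^--O(\pi_m^2+\pi_{m+1}^2).$$

Sum over $a\le m<b$. We have $q_a\ge-\kappa$ and $q_b\le1-\theta_b\le3\kappa+M^{-2}\le4\kappa$. So the left sides add up to at most $\int_{-\kappa}^{4\kappa}f=O(\kappa^2)$. Hence
$$\kappa\sum_me_m^+\le\sum_{m=a}^bf(q_m)\big(\omega_mG-p(S_m)\big)+3\sum_me_m^-+O(\kappa^2+n^{-1/2}).$$
This also holds when $G=0$, since all $p(S_m)$ and $e_m$ then vanish. Now (8), (10) and $\zeta=\kappa^2$ give
$$\mathbb E\Big\langle\sum_m|e_m|\Big\rangle=O(\kappa).\tag{11}$$

*Step 5: payoffs.* For $m$ in the band and any function $h$ on coalitions of size $m$, the bound $\langle|\chi(S_m)|\rangle\le\sqrt n$ gives
$$|\langle h(S_m)\chi(j_m)\rangle|+|\langle h(S_m)\chi(j_{m+1})\rangle|=O\big(n^{-1/2}\max|h|\big).\tag{12}$$
Summing by parts and applying (12) to the two end terms, we get
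$$\sum_{m=a}^b\Psi_m(A)=\sum_{m=a}^{b-1}\big\langle\chi(j_{m+1})\big(g(S_{m+1})-g(S_m)\big)\big\rangle+O(n^{-1/2}).$$

By (7) and (12), the increments of $w$ contribute at most $\langle\sum_m|e_m|\rangle+O(n^{-1/2})$ in absolute value. The increments of $v_{MM}$ are increments of $\ell$ or $u$, apart from one additional term $\gamma(S_{\lfloor n/2\rfloor})$. By (12), they contribute at most $\langle D\rangle+O(n^{-1/2})$. These bounds do not depend on $A$, so (11) completes the proof. ∎

### 3.4. Sparse set systems

The next lemma adapts the standard argument that a short disjunctive normal form has small total influence (see [14]).

**Lemma 9.** *For $1\le M\le\sqrt n/16$, we have $\langle D\rangle=O\big(M\log(n|\mathcal K|)/\sqrt n\big)$.*

*Proof.* Put $h=\lceil2\log_2(n|\mathcal K|)\rceil$. Call $S$ *good* if every known subset of $S$ or of $N\setminus S$ has at most $h$ players, and every known superset of $S$ omits at most $h$ players. For $m$ in the band, $S_m$ fails to be good with probability at most $3|\mathcal K|(2/3)^h\le3/n$.

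Let $S$ be good, and let $\ell(S)$ be attained by disjoint known coalitions $T_1,T_2,\dots$ (a single one if $C=\mathbb M^n$). Removing a player of $T_j$ lowers $\ell$ by at most $v(T_j)$. Removing any other player leaves it unchanged. Thus
$$\sum_{i\in S}\big(\ell(S)-\ell(S\setminus i)\big)\le\sum_j|T_j|\,v(T_j)\le h .$$
The same bound holds with $S$ replaced by any subset of $N\setminus S$.

Now let $T$ attain $u(S)$. Adding to $S$ one of the at most $h$ players outside $T$ raises $u$ by at most $1$. Adding $j\in T\setminus S$ raises it by at most $\ell(T\setminus S)-\ell(T\setminus(S\cup j))$. Hence $\sum_{j\notin S}(u(S\cup j)-u(S))\le2h$.

So each of the $O(M\sqrt n)$ steps in the band raises $\ell+u$ by $O(h/n)$ on average. ∎

**Lemma 10.** *Under the hypotheses of Theorem 4, $\varepsilon_m\to0$ and $\varepsilon_{n-m}\to0$ for every fixed $m\ge1$.*

*Proof.* We first show that the intersection-closed systems in Theorem 4 are thin at the top. Take a maximal disjoint family of $k$-sets whose complements are known. All unions of its members have known complements, so it has at most $\log_2|\mathcal K|$ members. Every $k$-set with known complement meets one of them. There are therefore at most $kn^{k-1}\log_2|\mathcal K|=o(n^k)$ such sets.

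*Small coalitions.* If $C=\mathbb S^n$, then
$$\langle\ell(S_m)\rangle\le\langle w(S_m)\rangle\le1/\lfloor n/m\rfloor,\tag{13}$$
so $\varepsilon_m\to0$. Let $C=\mathbb M^n$. Since a free value $w(S)$ is conditionally uniform on its window,
$$\mathbb E[w(S)-\ell(S)]=\mathbb E\,\frac{(w_\uparrow(S)-\ell(S))^2-(w_\downarrow(S)-\ell(S))^2}{2\rho(S)}.$$
Apply (3) with $m+1$ in place of $m$, and use this identity to cancel the last term on its right side. As $\rho\le1$, we obtain $\mathbb E\langle(w_\downarrow(S_{m+1})-\ell(S_{m+1}))^2\rangle\to0$.

Number the players so that $\ell(\{1\})\le\dots\le\ell(\{n\})$. With probability $1-o(1)$, the coalition $S_{m+1}$ has no known subset of size at least two. If in addition $j_{m+1}<\max S_m$, then $\ell(S_{m+1})=\ell(S_m)$, and (2) gives $|g(S_m)|\le w_\downarrow(S_{m+1})-\ell(S_{m+1})$.

Given $S_m$, the event $j_{m+1}<\max S_m$ has probability $Q=(\max S_m-m)/(n-m)$. Thus $\mathbb E\langle Q\,|g(S_m)|\rangle\to0$. For each $\vartheta>0$, the event $Q\le\vartheta$ has probability at most $\vartheta+o(1)$. Hence $\limsup\varepsilon_m\le\vartheta$, and so $\varepsilon_m\to0$.

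*Large coalitions.* Let $C$ be either class, and write $S=S_{n-m}$ and $T=S_{n-m-1}$. The same cancellation in (4) gives
$$\mathbb E\big\langle(u(T)-w_\uparrow(T))^2\big\rangle\le2\varepsilon_{m+1}+o(1)=o(1).$$
Put $v_i=v(N\setminus i)$ if this value is known, and $v_i=1$ otherwise. Renumber the players so that $v_1\ge\dots\ge v_n$.

We always have $u(S)\le\min_{i\notin S}v_i$. With probability $1-o(1)$, every known superset of $T$ has at least $n-1$ players. In that case $u(T)\ge\min_{i\notin T}v_i-L$, where $L=0$ for $\mathbb M^n$ and $L=\ell(N\setminus T)$ for $\mathbb S^n$. By (13), $\langle L\rangle\to0$.

If also $j_{n-m}<\max(N\setminus S)$, the two minima coincide. Then (2) gives $|g(S)|\le u(T)-w_\uparrow(T)+L$. We conclude as before, with $Q=(\max(N\setminus S)-m)/(n-m)$. ∎

*Proof of Theorem 4.* The coordinates of $\phi(g)$ sum to zero, so $\|\phi(g)\|_1=2\max_A|\phi_A(g)|$. Fix $r\ge1$ and $M\ge5$, and split the sum (5) into three parts.

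The sizes with $\min\{m,n-m\}<r$ contribute at most $\sum_{m<r}\bar\varepsilon_m$ in expectation. This is $o(1)$ by Lemma 10.

For the sizes in $I$, use Proposition 6 and Lemma 7 with $\lambda=(r^{-1}+M^{-2})^{1/4}$. Since $\alpha\le1$, they contribute $O(\lambda)$.

For the band, Lemma 9 gives $\zeta=M^{-2}+o(1)$. By Proposition 8, the band contributes $O(1/M)+o(1)$. Altogether,
$$\limsup_{n\to\infty}\mathbb E\|\phi(g)\|_1=O\big((r^{-1}+M^{-2})^{1/4}\big).$$
Letting $r,M\to\infty$ proves the theorem. ∎

## 4. Sharpness

In the next result, each game has a player without whom every extension vanishes. Monotonicity then implies superadditivity, so the two classes have the same extensions. They also have the same lower and upper games, because $\ell(S)$ and $u(S)$ are the extreme values of $w(S)$. For $u(S)$, this follows by mixing with the unanimity game of $S$. The construction uses Talagrand's random monotone functions [15].

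**Proposition 11.** *For every $c>0$ there is an $\epsilon>0$ with the following property. For all large odd $n$, some incomplete game with $v(N)=1$ and $|\mathcal K|\le2^{c\sqrt n}$ is extendable in both classes and satisfies*
$$\|\mathbb E[\phi(w)]-MM(v)\|_1\ge\epsilon.$$
*The set systems can be chosen intersection-closed. Alternatively, they can be chosen thin at the top and at the bottom.*

*Proof.* Write $n=2h+1$, and split $N\setminus1$ into sets $A,B$ of size $h$. Let $z$ be a large constant, and put
$$\lambda=c/2,\qquad k=\lfloor\lambda\sqrt h\rfloor,\qquad J=\lceil2^ke^{\lambda z+\lambda^2/2}\rceil .$$
Choose $J$ independent *teams*, each consisting of player $1$ and a uniformly random $k$-subset of $A$. The teams and $N$ have known worth $1$, while $\emptyset$ and $N\setminus1$ have known worth $0$. This system is thin at both ends.

Adding all proper subsets of teams, with worth $0$, makes the system intersection-closed. The argument below covers both versions. In both, the game is extendable and $|\mathcal K|=O(4^k)\le2^{c\sqrt n}$ for large $n$.

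Let $1\in S$ and $|S\cap A|=(h+\xi\sqrt h)/2$. For bounded $\xi$, a given team lies in $S$ with probability
$$2^{-k}\prod_{i=0}^{k-1}\Big(1+\frac{\xi\sqrt h-i}{h-i}\Big)=2^{-k}e^{\lambda\xi-\lambda^2/2+o(1)}.$$
So $S$ contains no team with probability $\psi(\xi+z)+o(1)$, where $\psi(x)=\exp(-e^{\lambda x})$. By monotonicity, this holds uniformly in $\xi$.

Let $X$ be a standard normal variable. As $n\to\infty$, the distribution of $\xi$ tends to that of $X$ for a uniform coalition, and to that of $X/\sqrt2$ for a uniform coalition of size $h$. Let $P$ and $Q$ be the means of $\psi(X+z)$ and $\psi(X/\sqrt2+z)$. As $z\to\infty$,
$$P\ge e^{-1}\Pr(X\le-z)=e^{-(1/2+o(1))z^2},\qquad Q\le e^{-0.81z^2}+\psi(z/10).\tag{14}$$

A player of $B$ contributes to $v_{MM}$ only when she joins a coalition of size $h$ that contains player $1$ but no team. The mean of $MM_B(v)$ over the choice of teams is therefore at most $Q+o(1)$.

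We now bound $\mathbb E\phi_B(w)$ from below. Let $\mathcal G$ consist of the coalitions $S\ni1$ that contain no team and satisfy $|s-n/2|\le z\sqrt n$ and $h/4\le|B\setminus S|<h$. These coalitions are free. Every free coalition contains player $1$, contains no team, and has $\gamma=1$. At most $2e^{-2z^2}2^n$ coalitions violate the condition on $s$. So for $z$ large, and then $n$ large, the mean of $|\mathcal F|$ is at most $P2^n$ and the mean of $|\mathcal G|$ is at least $P2^{n-2}$.

Fix $1\le m<n$ and apply Lemma 5 with constant functions. Take $y_S=\ell(S)$ for $s\le m$ and $y_S=u(S)$ for $s>m$. Take $z_S=u(S)$ for $s=m$ and $z_S=y_S$ otherwise. Mixing in $\mathbb M^n$ verifies the hypothesis, and we get
$$\sum_{S\in\mathcal F,\ s=m}\mathbb E[1/\rho(S)]\le|\mathcal F|.$$
Since $\rho\ge2\vartheta-\vartheta^2/\rho$ for every $\vartheta>0$, it follows that
$$\sum_{S\in\mathcal G}\mathbb E\rho(S)\ge2\vartheta|\mathcal G|-3z\sqrt n\,\vartheta^2|\mathcal F| .$$
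For $\vartheta=1/(12z\sqrt n)$, the right side has mean at least $P2^n/(48z\sqrt n)$.

By (2), $\mathbb E[w(S\cup j)-w(S)]\ge\mathbb E\rho(S)/2$ for every $j\notin S$. Hence
$$\mathbb E\phi_B(w)\ge\sum_{S\in\mathcal G}\frac{|B\setminus S|}{n-s}\cdot\frac{\mathbb E\rho(S)}{2\binom ns}.$$
As $\binom ns\le2^n/\sqrt n$, the mean of this sum over the teams is at least $c_0P/z$, for an absolute constant $c_0>0$. By (14), we can fix $z$ so that $c_0P/z>Q$. For every large $n$, some choice of teams then gives $\mathbb E\phi_B(w)-MM_B(v)\ge(c_0P/z-Q)/2$. ∎

**Example 1.** Thinness cannot be dropped from Theorem 4. Let $n\ge4$ be even and $|A|=n/2$. Let $v(N)=1$, and let the known worth be $0$ for all coalitions of size $n-2$ and for $N\setminus i$ with $i\in A$. In both classes, the free values are $w(N\setminus i)$ for $i\notin A$. They are independent and uniform on $[0,1]$, while $v_{MM}(N\setminus i)=1$. Thus $\mathbb E\phi_A(g)=-n/(8(n-1))$, although $|\mathcal K|\le n^2$. For $\mathbb M^n$, passing to the dual games $1-w(N\setminus S)$ shows that thinness at the bottom is needed too.

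**Example 2.** The rate in Theorem 3 is attained for $k=1$. Let $v(N\setminus1)=0$, and let every majority containing player $1$ have known worth $1$. In both classes, $C(v)$ is the order polytope of $\mathcal F=\{S\ni1:s\le n/2\}$, and $v_{MM}$ vanishes on $\mathcal F$. Given their relative order, the free values are uniform order statistics, so their sum has mean $|\mathcal F|/2$. Hence
$$\mathbb E\phi_1(w)-MM_1(v)\ge\frac{|\mathcal F|}{2n\binom{n-1}{\lfloor(n-1)/2\rfloor}}=\Omega(n^{-1/2}).$$

## 5. Comparison with Other Values

### 5.1. The underlying extensions

In [3], the R-value, the IC-value and the UD-value are each written as the Shapley value of one distinguished extension. The MM-value has the same form, and its extension always belongs to the assumed class $C$.

For $C=\mathbb M^n$ and intersection-closed $\mathcal K$, the number $u(S)$ is the worth of the smallest known superset of $S$. Thus $u$ is exactly the game that defines the IC-value. Proposition 6 gives this game a probabilistic meaning: it describes a random monotone extension on most majorities. On most minorities, the random extension follows the opposite extreme $\ell$.

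For $C=\mathbb M^n$, one value of $v_{MM}$ takes $O(n|\mathcal K|)$ operations to compute. Averaging $\lceil n/\epsilon^2\rceil$ random marginal vectors gives $MM(v)$ with expected $\ell_1$-error at most $\epsilon v(N)$. For $C=\mathbb S^n$, evaluating $\ell$ is a set packing problem.

### 5.2. An explicit formula and additive values

The following set system is the one for games with defined upper vector in [6].

**Corollary 12.** *Let $n\ge4$ and $\mathcal K=\{S:s\le1\text{ or }s\ge n-1\}$. Let $v(\{i\})=0$, $v(N)=1$ and $v(N\setminus i)=1-b_i$, where $1=b_0\ge b_1\ge\dots\ge b_n\ge b_{n+1}=0$. Put*
$$x_i=\sum_{k=i}^n(b_k-b_{k+1})\frac{1-2^{-k}}k+\frac1n\sum_{k=0}^n(b_k-b_{k+1})2^{-k}.$$
*In both classes, $\mathbb E\|\phi(w)-x\|_1\to0$ as $n\to\infty$, uniformly in $b$.*

*Proof.* Here $\ell(S)=0$ for $s\le n/2$, and $u(S)=1-\max_{i\notin S}b_i$ for $n/2<s<n$. Hence $v_{MM}=\sum_{k=0}^n(b_k-b_{k+1})w_k$, where $w_k$ is the indicator of the majorities containing $\{1,\dots,k\}$.

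Put $t_k=\binom{\lfloor n/2\rfloor}k/\binom{n-1}k$ for $k<n$, and $t_n=0$. In $w_k$, a player $i>k$ is pivotal with probability $t_k/n$. By efficiency, a player $i\le k$ receives $t_k/n+(1-t_k)/k$. Since $t_k\le(2/3)^k$ and $t_k\to2^{-k}$ for fixed $k$, we have $\max_k|t_k-2^{-k}|\to0$. Thus $\|MM(v)-x\|_1\to0$ uniformly in $b$. Theorem 4 applies to every sequence of such games, which gives the claim. ∎

The R-value and the IC-value are additive, and so is the UD-value where it is unique. No additive value has the accuracy of Theorem 3.

**Example 3.** On the set system of Corollary 12, define $v^T$ for $T\subseteq\{1,2\}$ by $b_i=\mathbf 1_T(i)$, renumbering the players where necessary. Then
$$v^{\{1\}}+v^{\{2\}}=v^{\{1,2\}}+v^{\emptyset}.$$
The expected Shapley values of player $1$ in these four games tend to $1/2$, $0$, $3/8$ and $0$, respectively. So every additive value misses one of them by at least $1/32-o(1)$.

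## 6. Conclusions

For monotone and for non-negative superadditive games, a random extension is close to the lower game on most minorities and to the upper game on most majorities. On every set system containing $\emptyset$ and $N$, the resulting MM-value gives each player's expected Shapley value up to $O(n^{-1/2})v(N)$. Under the size and thinness conditions of Theorem 4, it gives the whole payoff vector up to $o(v(N))$ in the $\ell_1$-norm.

Two questions remain open. When $2^{\Theta(\sqrt n)}$ or more coalitions are known, the lower and upper games can change sharply near size $n/2$. Proposition 11 shows that a correction to the MM-value can then be necessary, but we have not determined it. Our method also does not cover convex games, where the lower envelope of the extensions need not be an extension.
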